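\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\pd}{p_\text{data}}
\newcommand{\E}{\mathbb{E}}

\title{Global Optimality of Adversarial Nets from a Single Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of Goodfellow et al.\ on generative adversarial nets: the generator's criterion has global minimum $-\log 4$, attained exactly when the generated distribution is the data distribution. If the two distributions disagree on an event $A$, we move the constant discriminator $\frac12$ slightly on $A$. Its payoff is an explicit function of one real variable with nonzero slope, so it can be increased. The proof uses no densities, optimal discriminator, divergences or Jensen's inequality, and it holds for arbitrary probability measures on any measurable space.
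\end{abstract}

\section{Introduction}

Adversarial training fits a generative model by making it compete with a classifier. Its basic justification is Theorem~1 of Goodfellow et al.~\cite{gan}: against an unrestricted classifier, the generator does best by reproducing the data distribution, and in no other way. The usual proof finds the classifier's best response to every generator, identifies the payoff as a shifted multiple of the Jensen--Shannon divergence, and quotes the fact that this divergence vanishes only for equal distributions. The uniqueness claim rests on that quoted fact.

The theorem does not require a best response. It only requires that a wrong generator admit some response that beats guessing. In the counterfeiting analogy of~\cite{gan}, the police need not know everything about the forgeries. If one mark is more common on genuine notes than on forged ones, a small bet on that mark is profitable. Computing the value of this bet takes one line, and it replaces both the best response and the divergence.

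\section{Related work}

The route through the optimal discriminator is followed in the rigorous treatments of Sinn and Rawat~\cite{sinn} and Biau et al.~\cite{biau}, and in expositions from 2026~\cite{chen,zhao}. It extends to $f$-divergences~\cite{fgan}, and Wang~\cite{wang} treats distributions without a Lebesgue density. These arguments evaluate the inner maximum, which we avoid.

The closest work is that of Liu, Bousquet and Chaudhuri~\cite[Theorems 4 and 5, Corollary 6]{liu} on restricted discriminators. They use the bound $D(1-D)\le\frac14$, and they derive moment matching for bounded continuous features from a first-order condition at a constant discriminator. Zhang et al.~\cite[Remark 2.2]{zhang} pass from such moment matching to equality of distributions when the features span a dense subspace of the bounded continuous functions. The bound and the first-order idea used below are thus not ours. Our contribution is to perturb along the indicator of one event. The expectations then reduce to two numbers, and the first-order condition is the definition of equality of measures.

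Two older ideas are also related. The slope of a loss at the uninformative prediction decides classification calibration in the work of Bartlett, Jordan and McAuliffe~\cite{bjm}. Reduction to a single event is a standard step in proving Pinsker's inequality~\cite{cover}. We do not know of a published proof of the theorem in the form below, although an argument this short may have been noticed before.

\section{Adversarial nets}

Let $\pd$ be a probability measure on a measurable space $\mathcal X$. A generator is a measurable map $G$ from a noise space with law $p_z$ into $\mathcal X$, and $p_g$ is the law of $G(z)$. We treat $\pd$ and $p_g$ as measures, so $p_g=\pd$ means that $p_g(A)=\pd(A)$ for every event (measurable set) $A$. When densities exist, this is the usual identification of densities that agree almost everywhere.

A discriminator is a measurable map $D:\mathcal X\to[0,1]$. Since $G(z)$ has law $p_g$, the value function and the training criterion of~\cite{gan} are
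\begin{equation}\label{eq:V}
V(G,D)=\E_{x\sim\pd}[\log D(x)]+\E_{x\sim p_g}[\log(1-D(x))],
\qquad C(G)=\sup_D V(G,D).
\end{equation}
Both integrands take values in $[-\infty,0]$, so $V$ is always defined. We write a supremum where~\cite{gan} writes a maximum. Any maximum equals the supremum, so nothing is lost, and we need not assume that a best discriminator exists.

\section{Theoretical Results}

As in~\cite{gan}, the setting is non-parametric: all discriminators are allowed, and some generator has $p_g=\pd$. The latter assumption serves only to make the lower bound on $C$ attainable. Section~\ref{sec:opt} contains the whole proof of the main theorem. Section~\ref{sec:unique} deduces the uniqueness of the solution of the game.

\subsection{Global Optimality of $p_g=\pd$}\label{sec:opt}

We begin with the bet.

\begin{proposition}\label{prop:bet}
If $p_g\ne\pd$, then $V(G,D)>-\log4$ for some discriminator $D$.
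\end{proposition}

\begin{proof}
Take an event $A$ with $\pd(A)\ne p_g(A)$. For $|t|<1$, let $D_t$ equal $\frac{1+t}{2}$ on $A$ and $\frac12$ elsewhere. Then
\begin{equation}\label{eq:bet}
V(G,D_t)+\log4=\pd(A)\log(1+t)+p_g(A)\log(1-t).
\end{equation}
At $t=0$ the right side has value $0$ and derivative $\pd(A)-p_g(A)\neq0$, so it is positive for some $t$.
\end{proof}

\begin{theorem}\label{thm:main}
Every generator satisfies $C(G)\ge-\log4$, with equality if and only if $p_g=\pd$. Thus the global minimum of $C$ is $-\log 4$, and its minimizers are exactly the generators with $p_g=\pd$.
\end{theorem}

\begin{proof}
If $p_g\ne\pd$, then $C(G)>-\log4$ by Proposition~\ref{prop:bet}. If $p_g=\pd$, then $D(1-D)=\frac14-(D-\frac12)^2$ gives, for every $D$,
\begin{equation}\label{eq:square}
V(G,D)=\E_{x\sim\pd}\big[\log\big(D(x)(1-D(x))\big)\big]\le-\log4,
\end{equation}
with equality for $D\equiv\frac12$. Hence $C(G)=-\log4$.
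\end{proof}

\subsection{Uniqueness of the Solution}\label{sec:unique}

Call $(G^*,D^*)$ a solution of the game if $V(G^*,D)\le V(G^*,D^*)\le V(G,D^*)$ for all $G$ and $D$.

\begin{proposition}
If $G_0$ generates $\pd$, then $(G_0,\frac12)$ is a solution. In every solution $(G^*,D^*)$, the generator $G^*$ generates $\pd$, and $D^*=\frac12$ almost surely under $\pd$.
\end{proposition}

\begin{proof}
The first claim follows from Eq.~\ref{eq:square}, because $V(G,\frac12)=-\log4$ for every $G$. For any solution,
\[
C(G^*)=V(G^*,D^*)\le V(G_0,D^*)\le-\log4 .
\]
By Theorem~\ref{thm:main}, $G^*$ generates $\pd$ and equality holds throughout. The integrand in Eq.~\ref{eq:square} is below $-\log4$ wherever $D\neq\frac12$, so equality forces $D^*=\frac12$ almost surely.
\end{proof}

\section{Advantages and disadvantages}

A fair comparison should use the known arguments in their most economical forms. Each can use Eq.~\ref{eq:square} when $p_g=\pd$, so they differ only in how they reach Proposition~\ref{prop:bet}.

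The density argument can be shortened as follows. Let $p$ and $q=2-p$ be the densities of $\pd$ and $p_g$ with respect to $\mu=\frac12(\pd+p_g)$. Then $V(G,p/2)+\log4=\int(p\log p+q\log q)\,d\mu$. Since $u\log u>u-1$ for $u\ne1$, the integral is positive unless $p=q$ almost everywhere. This is also brief on the page. However, it needs the Radon--Nikodym theorem (or a hypothesis that densities exist), a convention at their zeros, a strict inequality for the logarithm, and the passage from pointwise to integral strictness.

The moment-matching argument perturbs the constant discriminator along a bounded continuous function $f$. It differentiates under the expectations to obtain $\E_{\pd}f=\E_{p_g}f$, and then appeals to the theorem that such functions determine a Borel probability measure on a metric space.

The proof of Proposition~\ref{prop:bet} needs none of these steps. It uses the expectation of a two-valued function and the fact that $\log'(1)=1$. Table~\ref{tab} records the comparison, which is the sense in which we claim the proof is simpler.

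\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c}
 & Original & Shortened & Moment & Single\\
 & proof & density proof & matching & event\\
\hline
Densities & yes & yes & no & no\\
Best response to every $G$ & yes & no & no & no\\
Gibbs' inequality with its equality case & yes & yes & no & no\\
Differentiation under an integral & no & no & yes & no\\
Continuous functions determine a measure & no & no & yes & no
\end{tabular}
\caption{\small Ingredients used to show that $p_g\ne\pd$ implies $C(G)>-\log4$.}
\label{tab}
\end{table}

The disadvantage is that our proof does not compute $C(G)$ away from its minimum. The original argument also yields the optimal discriminator and the identity $C(G)=-\log4+2\,JSD(\pd\|p_g)$. Neither is part of the statement of the theorem, but both are of independent interest. We also say nothing about the convergence of training.

\section{Conclusions and future work}

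One event suffices to prove global optimality. The same computation adapts in three ways.
\begin{enumerate}
\item \emph{Fewer discriminators.} Theorem~\ref{thm:main} holds, with the same proof, for any class of discriminators that contains the functions $D_t$ for all $A$ in a nonempty family of events that determines probability measures. The lower orthants of $\mathbb R^d$ are one such family.
\item \emph{Other scores.} Replace $\log$ in Eq.~\ref{eq:V} by a concave $\phi:[0,1]\to\mathbb R$ with a nonzero derivative at $\frac12$. Concavity gives $\phi(D)+\phi(1-D)\le2\phi(\frac12)$, and the bet has slope $\frac12\phi'(\frac12)(\pd(A)-p_g(A))$. So the theorem holds with minimum $2\phi(\frac12)$. This hypothesis is the counterpart of the calibration condition of~\cite{bjm}.
\item \emph{A quantitative bound.} Suppose $\delta=\pd(A)-p_g(A)\in[0,1]$, and let $D$ equal $\frac{1+\delta}2$ on $A$ and $\frac{1-\delta}2$ elsewhere. With $0\log0=0$,
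\[
C(G)+\log4\ \ge\ V(G,D)+\log 4=(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\ \ge\ \delta^2 .
\]
The last step holds because the function of $\delta$ on its left is continuous on $[0,1]$, vanishes with its derivative at $0$, and has second derivative $2/(1-\delta^2)\ge2$. This recovers the bound by squared total variation that is usually obtained from Pinsker's inequality.
\end{enumerate}
It would be interesting to know for which regularized adversarial objectives an equally simple test identifies the minimizers.

\end{document}
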